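# Stability of Evidence for Weighted Majority Voting under Estimated Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

*Weighted Majority Voting* (WMV) is usually run with *trust* values, which only estimate the *trustworthiness* of the sources. Bai et al. proved that, under unbiased trust, the accuracy a decision maker believes in equals the actual accuracy on average. We ask how the actual accuracy is distributed around that average. We say that a random probability has *evidence* $m$ if it is dominated, in convex order, by the Beta distribution with the same mean and parameter sum $m$. We prove *Stability of Evidence*: if independent sources each have evidence $M$, then the actual accuracy has evidence $\min\{M,(4M+1)/5\}$, for any number of sources and any trust values. Thus, for every convex loss, the vote is no riskier than a single Beta source with the same mean accuracy and four fifths of the evidence. No general guarantee can exceed $M$. We also prove that the factor $4/5$ improves to $1-o(1)$ as the product of $M$ and the believed error probability grows. Finally, at a fixed believed accuracy, adding sources cannot average the uncertainty away.

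## 1 Introduction

A decision maker who aggregates labels, ratings or sensor readings rarely knows how often each source is right. The weights of WMV are therefore computed from estimates. Bai, Wang, Muller, Cheng and Chen [1] model this by treating trustworthiness as a random variable whose mean is the trust value. Their *Stability of Correctness* says that the expected actual accuracy equals the believed accuracy, whatever the shapes of the distributions.

However, a panel of sources is often recruited once and used many times. Its trustworthiness is not redrawn between decisions, so the decision maker lives with one realization of the actual accuracy. The chance of missing an accuracy target, or of making a run of errors, depends on its whole distribution.

For one source, trust systems describe such uncertainty by a Beta distribution, whose parameter sum counts the evidence collected [10]. This suggests a question. *If we treat the entire vote as one source, how much evidence may we credit to it?* Stability of Correctness supplies the mean of this composite source, and we seek its second parameter.

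It is not clear that the answer can be independent of the number $n$ of sources, since the accuracy is a polynomial of degree up to $n$ in uncertain quantities. The interval description of uncertainty used in [1], for instance, is not preserved by voting. Three sources with trustworthiness in $0.6\pm0.1$ have believed accuracy $0.648$, but their actual accuracy can be $0.5$.

In this paper, we show that the Beta description is nearly preserved. Firstly, the vote always inherits at least four fifths of the evidence of its least-known source, for all convex losses simultaneously (Theorem 1). Secondly, it inherits almost all of that evidence when the records are long (Theorem 2). This is best possible, because one source may dictate the outcome. Thirdly, at a fixed believed accuracy, no panel reduces the variance by more than a constant factor (Theorem 3). We do not determine whether $4/5$ can be replaced by $1$ in all cases.

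Section 2 discusses related work, and Section 3 sets up the framework. Section 4 studies how a Beta distribution responds to its mean, which is the main technical step. Section 5 proves the stability results.

## 2 Related Work

WMV with log-odds weights is optimal when trustworthiness is known [14]. Berend and Kontorovich [2] derive the Bayes-optimal weights under Beta priors. In a frequentist setting, they also compare believed and actual error through the sum of the individual estimation errors, at a cost of order $n/\sqrt M$ for $M$ observations per source. Bai et al. [1] work, as we do, with random trustworthiness, and study expected accuracies.

Replacing a system by one component is an old practice in reliability theory. The Lindstrom–Madden method treats a series system as if it had been tested as often as its least-tested component [12]. For belief networks, Van Allen et al. [19] prove asymptotic normality of a query and propose a Beta approximation. Finite-sample tail bounds are known for one Beta variable [8] and for sums of independent Dirichlet means [15]. Our comparison concerns nonlinear functions of arbitrarily many variables and covers every convex loss.

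The closest result in form is Borell's theorem [4]. It implies an exact analogue of Theorem 1 when the probits of the trustworthiness values are Gaussian with a common variance. We know of no counterpart for Beta distributions.

Our induction through a one-coordinate inequality follows the pattern of [3, 6]. We also use the comonotone bound [13], the Stein identity of the Beta distribution [7], and the idea of deriving convex comparisons from Stein kernels (see [16]). The new ingredients are Lemmas 3 and 4.

## 3 Preliminaries

We follow the notation of [1] and write $\bar x=1-x$. Source $i$ has trust $\hat p_i\in[1/2,1)$ and weight $w_i=\log(\hat p_i/(1-\hat p_i))$. Its trustworthiness $P_i\in[0,1]$ is random. Throughout, the $P_i$ are independent and trust is *unbiased*: $\mathbb EP_i=\hat p_i$. Given $\mathbf P=(P_1,\dots,P_n)$, the sources report independently, and source $i$ is correct with probability $P_i$.

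An indicator vector $\upsilon\in\{-1,1\}^n$ records which sources are correct. For a function $d$ of indicator vectors and $\mathbf p\in[0,1]^n$, let

$$d[\mathbf p]=\sum_{\upsilon}d(\upsilon)\prod_{i:\upsilon_i=1}p_i\prod_{i:\upsilon_i=-1}(1-p_i).$$

For WMV, $d(\upsilon)$ is $1$, $1/2$ or $0$ according as $\sum_iw_i\upsilon_i$ is positive, zero or negative, so ties are broken by a fair coin. Its accuracy is $\omega(\hat{\mathbf p},\mathbf p)=d[\mathbf p]$. The *actual* and *believed* accuracies are

$$Z=\omega(\hat{\mathbf p},\mathbf P),\qquad \mu=\omega(\hat{\mathbf p},\hat{\mathbf p}).$$

Stability of Correctness states that $\mathbb EZ=\mu$. Optimality of WMV gives $\mu\ge\max_i\hat p_i$, and clearly $\mu<1$.

Since $d[\cdot]$ is multilinear, there are coefficients $c_S$ such that

$$Z=\mu+\sum_{S\ne\emptyset}c_S\prod_{i\in S}\frac{P_i-\hat p_i}{\sqrt{\hat p_i(1-\hat p_i)}},\qquad \operatorname{Var}Z=\sum_{S\neq\emptyset}c_S^2\prod_{i\in S}\rho_i, \tag{1}$$

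where $\rho_i=\operatorname{Var}P_i/(\hat p_i(1-\hat p_i))\le1$. Taking the $P_i$ to be Bernoulli shows that $\sum_{S\ne\emptyset} c_S^2\le\mu\bar\mu$.

**Example 1.** Take $\hat{\mathbf p}=(0.8,0.75,0.7,0.6)$, the values used in [1], and let each $P_i$ be Beta with parameter sum $20$. WMV is then the majority of the first three sources. We have $\mu=0.845$, while (1) gives $Z$ a standard deviation of about $0.062$.

For random variables in $[0,1]$, the *convex order* $Y\preceq Y'$ means that $\mathbb E\phi(Y)\le\mathbb E\phi(Y')$ for every continuous convex $\phi$. Equivalently, the means agree and $\mathbb E(Y-s)_+\le\mathbb E(Y'-s)_+$ for all $s\in(0,1)$ [17]. Let $B_{m,\nu}$ have the distribution $\mathrm{Beta}(m\nu,m\bar\nu)$, with mean $\nu$ and variance $\nu\bar\nu/(m+1)$.

**Definition 1 (Evidence).** A random variable $Y\in[0,1]$ with mean $\nu\in(0,1)$ *has evidence* $m>0$ if $Y\preceq B_{m,\nu}$.

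The definition covers many Bayesian trust algorithms, as well as bounded trustworthiness.

**Lemma 1.** *Let $P$ have mean $\hat p\in(0,1)$. It has evidence $M$ in either of the following cases.*

*(a) $P$ follows the posterior after $M$ independent observations of a source, under a prior whose log-odds have a log-concave density.*

*(b) $|P-\hat p|\le\delta$, where $\delta\le\min_s\mathbb E|B_{M,\hat p}-s|$.*

*Proof.* (a) We use the crossing argument of [11]. Let $\pi$ be the prior density of the log-odds $y$, and let $k$ observations be correct. The posterior density divided by that of $B_{M,\hat p}$ is proportional to $\pi(y)e^{(k-M\hat p)y}$, which is log-concave in $y$. So the ratio is at least $1$ exactly on an interval, necessarily of positive length. Let $\ell$ be the affine function agreeing with a convex $\phi$ at the ends of the corresponding interval of probabilities. Then $\phi-\ell$ and the difference of the densities have opposite signs. As $\ell$ has the same expectation under both laws, $\mathbb E\phi(P)\le\mathbb E\phi(B_{M,\hat p})$.

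(b) By convexity, $\mathbb E|P-s|\le\max\{\delta,|\hat p-s|\}\le\mathbb E|B_{M,\hat p}-s|$ for every $s$. The means agree, so this is the convex order. ∎

Case (a) includes Beta priors, their truncations to intervals, and logit-normal priors.

The density $\beta$ of $B=B_{m,\nu}$ satisfies $(x\bar x\beta(x))'=m(\nu-x)\beta(x)$. Integration by parts gives, for every polynomial $g$,

$$m\,\mathbb E[(B-\nu)g(B)]=\mathbb E[B\bar B\,g'(B)]. \tag{2}$$

A one-sided version of this identity certifies evidence.

**Lemma 2.** *Let $Y\in[0,1]$ have mean $\nu\in(0,1)$. Suppose that*

$$m\,\mathbb E[(Y-\nu)g(Y)]\le\mathbb E[Y\bar Yg'(Y)]$$

*for every polynomial $g$ that is non-decreasing on $[0,1]$. Then $Y$ has evidence $m$.*

*Proof.* By Bernstein approximation, it suffices to consider polynomials $\phi$ that are convex on $[0,1]$. The operator $\mathcal Ag=m(x-\nu)g-x\bar xg'$ raises the degree of every nonzero polynomial by exactly one. Hence $\phi=c+\mathcal Ag$ for a polynomial $g$ and a constant $c$. By (2), $c=\mathbb E\phi(B_{m,\nu})$.

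Put $k=g'$. Differentiating twice gives

$$\phi''=2(m+1)k+\big(m(x-\nu)-2(1-2x)\big)k'-x\bar x\,k''.$$

Consider a minimum point of $k$ on $[0,1]$. In the interior, $k'=0$ and $k''\ge0$. At $0$, we have $k'\ge0$ and its coefficient is negative. At $1$, we have $k'\le0$ and its coefficient is positive. In each case $2(m+1)k\ge\phi''\ge0$ at that point. Thus $g$ is non-decreasing, and $\mathbb E\phi(Y)-c=\mathbb E\mathcal Ag(Y)\le0$. ∎

By (2) and Lemma 2, evidence $M$ implies evidence $m$ for every $m\le M$. For sources with unequal evidence, we may therefore use the minimum.

## 4 Parameter Sensitivity

In this section, we fix $m>0$ and set

$$M=m+\tfrac14(m-1)_+ .$$

We first compare two Beta distributions at the same quantile. We then use the comparison to add one source to a vote.

### 4.1 Quantile Sensitivity Analysis

Let $0<\mu_0<\mu_1<1$. Put $a_j=m\mu_j$, $b_j=m\bar\mu_j$ and $\Delta=a_1-a_0=b_0-b_1$. Let $\beta_j$ be the density of $B_{m,\mu_j}$, and let $X_j(u)$, $0<u<1$, be its quantile function. Since $\beta_1/\beta_0$ is strictly increasing, $X_0<X_1$. Define $I_j=X_j\bar X_j\beta_j(X_j)$. Then

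$$X_j'=\frac{X_j\bar X_j}{I_j},\qquad I_j'=m(\mu_j-X_j),\qquad I_j(0+)=I_j(1-)=0. \tag{3}$$

**Lemma 3.** *Let $\kappa=(a_0-1)_+/4$. For all $u\in(0,1)$,*

$$\theta(u):=\frac{I_1X_0}{I_0X_1}\ \le\ \theta_*:=\frac{b_1+\kappa}{b_0+\kappa}.$$

*Proof.* Put $h_j=I_j/X_j$, $t_j=\bar X_j/X_j$ and $A_j=a_j-1$, so that $\theta=h_1/h_0$. The function $h_j$ is proportional to $X_j^{A_j}\bar X_j^{b_j}$, and $X_j'=\bar X_j/h_j$. Therefore

$$h_j'=A_jt_j-b_j,\qquad h_j''=-\frac{A_jt_j(1+t_j)}{h_j}.$$

As $u\to1$, we have $h_j\to0$ and $h_j'\to-b_j$, so $\theta\to b_1/b_0\le\theta_*$. As $u\to0$, $X_j$ is of order $u^{1/a_j}$ and $h_j$ is of order $u^{1-1/a_j}$, so $\theta\to0$.

Suppose the claim fails. Then $\theta$ attains a maximum greater than $\theta_*$ at an interior point. Evaluate all quantities at that point. There $h_1=\theta h_0$, $h_1'=\theta h_0'$ and $h_1''\le\theta h_0''$. With $\gamma=\theta b_0-b_1>0$, these give

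$$A_1t_1+\gamma=\theta A_0t_0, \tag{4}$$

$$A_1t_1(1+t_1)\ge\theta^2A_0t_0(1+t_0). \tag{5}$$

*Case $A_0\le0$.* Equation (4) forces $A_0<A_1<0$ and $|A_1|t_1>\theta|A_0|t_0$. Hence $t_1>\theta t_0$. Since $t_1<t_0$, we get $\theta<1$, and so $1+t_1>\theta(1+t_0)$. Multiplying gives $|A_1|t_1(1+t_1)>\theta^2|A_0|t_0(1+t_0)$, which contradicts (5).

*Case $A_0>0$.* Now $A_0=4\kappa$ and $A_1=4\kappa+\Delta$. Put $T=A_1t_1>0$ and $\xi=1-\theta_*=\Delta/(b_0+\kappa)$. Then $\gamma>\theta_*b_0-b_1=\kappa\xi$. Substituting (4) into (5),

$$T+\frac{T^2}{A_1}\ \ge\ \theta(T+\gamma)+\frac{(T+\gamma)^2}{4\kappa}\ >\ \theta_*(T+\kappa\xi)+\frac{(T+\kappa\xi)^2}{4\kappa}.$$

This rearranges to

$$\frac{\xi T}{2}>\frac{\Delta T^2}{4\kappa A_1}+\frac{\kappa\xi}{4}(4\theta_*+\xi).$$

But $4\theta_*+\xi=(4b_1+A_1)/(b_0+\kappa)\ge A_1\xi/\Delta$. By the AM–GM inequality, the right side is therefore at least

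$$\frac{\Delta T^2}{4\kappa A_1}+\frac{\kappa A_1\xi^2}{4\Delta}\ge\frac{\xi T}{2},$$

a contradiction. ∎

Applying the lemma from both ends of the interval gives the inequality we need.

**Corollary 1.** *For all $u\in(0,1)$,*

$$\frac{\Delta}{M}(X_1-X_0)+X_0\bar X_0\frac{I_1}{I_0}+X_1\bar X_1\frac{I_0}{I_1}\ \le\ X_1\bar X_0+X_0\bar X_1. \tag{6}$$

*Proof.* Let $\tilde\theta=I_0\bar X_1/(I_1\bar X_0)$ and $\tilde\kappa=(b_1-1)_+/4$. Lemma 3, applied to the means $\bar\mu_1<\bar\mu_0$ at the quantile $1-u$, gives $\tilde\theta\le(a_0+\tilde\kappa)/(a_1+\tilde\kappa)<1$. Since $a_0+b_1<m$, we have $\kappa+\tilde\kappa\le(m-1)_+/4$. Hence

$$\frac{1-\theta\tilde\theta}{(1-\theta)(1-\tilde\theta)}=\frac1{1-\theta}+\frac1{1-\tilde\theta}-1\le\frac{b_0+\kappa+a_1+\tilde\kappa-\Delta}{\Delta}\le\frac M\Delta.$$

Equivalently, $\frac\Delta M(1-\theta\tilde\theta)+\theta+\tilde\theta\le1+\theta\tilde\theta$. Multiplying by $X_1\bar X_0$ gives (6), because $X_1\bar X_0\,\theta\tilde\theta=X_0\bar X_1$. ∎

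### 4.2 Adding One Source

Let $Y_1$ and $Y_0$ be the actual accuracies of a vote given that a particular source is correct or incorrect. Both are functions of the same remaining sources, so we must allow them to be dependent.

**Lemma 4.** *Let $Y_0$ and $Y_1$ have evidence $m$, with any joint distribution. Let $P$ be independent of $(Y_0,Y_1)$ and have evidence $M$. Then $PY_1+\bar PY_0$ has evidence $m$.*

*Proof.* Let $\mu_j=\mathbb EY_j$, $p=\mathbb EP$ and $\nu=p\mu_1+\bar p\mu_0$. Exchanging the indices and replacing $P$ by $\bar P$ if necessary, assume $\mu_0\le\mu_1$. Let $X_j$ be the quantile function of $B_{m,\mu_j}$, and let $U$ be uniform on $(0,1)$ and independent of $P$.

We first reduce to Beta variables. Fix $x\in[0,1]$ and $s\in(0,1)$. Choose $u$ with $xX_1(u)+\bar xX_0(u)=s$, and put $s_j=X_j(u)$. Then

$$\begin{aligned}\mathbb E(xY_1+\bar xY_0-s)_+&\le x\,\mathbb E(Y_1-s_1)_++\bar x\,\mathbb E(Y_0-s_0)_+\\&\le x\,\mathbb E(X_1(U)-s_1)_++\bar x\,\mathbb E(X_0(U)-s_0)_+\\&=\mathbb E\big(xX_1(U)+\bar xX_0(U)-s\big)_+ .\end{aligned}$$

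The equality holds because both differences $X_j(U)-s_j$ have the sign of $U-u$. The last expression is convex in $x$. So we may replace $Y_j$ by $X_j(U)$, and then $P$ by $B_{M,p}$.

It remains to treat $Y=PX_1(U)+\bar PX_0(U)$ with $P\sim B_{M,p}$. If $\mu_0=\mu_1$, then $Y\sim B_{m,\nu}$. Otherwise, write

$$Y-\nu=(\mu_1-\mu_0)(P-p)+P(X_1-\mu_1)+\bar P(X_0-\mu_0).$$

Multiply by $m\,g(Y)$, where $g$ is a polynomial that is non-decreasing on $[0,1]$, and take expectations. Apply (2) in the variable $P$ to the first term. Integrate the other two by parts in $u$, using (3). The boundary terms vanish and the resulting integrands are non-negative. We obtain $m\,\mathbb E[(Y-\nu)g(Y)]=\mathbb E[\tau g'(Y)]$, where

$$\tau=\frac{\Delta}{M}P\bar P(X_1-X_0)+(PI_1+\bar PI_0)\left(P\frac{X_1\bar X_1}{I_1}+\bar P\frac{X_0\bar X_0}{I_0}\right).$$

Expanding the product and using (6),

$$\tau\le P^2X_1\bar X_1+\bar P^2X_0\bar X_0+P\bar P\,(X_1\bar X_0+X_0\bar X_1)=Y\bar Y.$$

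Lemma 2 completes the proof. ∎

The output has the same evidence $m$ as $Y_0$ and $Y_1$. Only the new source must have the larger evidence $M$. This is why the loss does not accumulate as sources are added.

## 5 Stability

### 5.1 Stability of Evidence

**Theorem 1 (Stability of Evidence).** *Suppose every $P_i$ has evidence $M$. Then, for any number of sources,*

$$\omega(\hat{\mathbf p},\mathbf P)\ \preceq\ B_{m,\mu},\qquad m=\min\left\{M,\ \frac{4M+1}{5}\right\}.$$

*More generally, $d[\mathbf P]$ has evidence $m$ for every $d:\{-1,1\}^n\to[0,1]$ with $0<d[\hat{\mathbf p}]<1$.*

*Proof.* This value of $m$ satisfies $M=m+(m-1)_+/4$. First let $d$ take values in $(0,1)$, and use induction on $n$. For $n=0$, a constant has evidence $m$ by Jensen's inequality. For $n\ge1$, let $d_1$ and $d_0$ be the restrictions of $d$ to $\upsilon_n=1$ and $\upsilon_n=-1$. Then

$$d[\mathbf P]=P_n\,d_1[P_1,\dots,P_{n-1}]+\bar P_n\,d_0[P_1,\dots,P_{n-1}].$$

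The induction hypothesis and Lemma 4 give the claim. For general $d$, apply this to $\varepsilon+(1-2\varepsilon)d$ and let $\varepsilon\to0$. ∎

The general statement covers other weights, other tie-breaking conventions, and multi-level votes with overlapping panels.

No value above $M$ is possible in Theorem 1. Indeed, if $w_1>\sum_{i>1}w_i$ and $P_1\sim B_{M,\hat p_1}$, then $Z=P_1$, whose variance excludes any larger evidence. So the theorem is exact for $M\le1$, and within a factor $5/4$ of optimal for all $M$.

**Corollary 2.** *Under the assumptions of Theorem 1, let $B=B_{m,\mu}$.*

*(a) Let $q$ be the $\alpha$-quantile of $B$, where $0<\alpha<1$. With probability at least $1-\alpha$, the actual accuracy exceeds $\mathbb E[B\mid B\le q]$.*

*(b) Suppose the panel makes $N$ decisions with fixed weights, independently given $\mathbf P$. The number of errors is dominated in convex order by the beta-binomial distribution with parameters $(N,m\bar\mu,m\mu)$. In particular,*

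$$\mathbb P(\text{all }N\text{ decisions are wrong})\le\prod_{j=0}^{N-1}\frac{m\bar\mu+j}{m+j}.$$

*Proof.* For (a), put $c=\mathbb E[B\mid B\le q]$. Then

$$(q-c)\,\mathbb P(Z\le c)\le\mathbb E(q-Z)_+\le\mathbb E(q-B)_+=\alpha(q-c).$$

For (b), let $\psi$ be convex. Then $x\mapsto\mathbb E\psi(\mathrm{Bin}(N,1-x))$ is a Bernstein polynomial of a convex function, hence convex, and Theorem 1 applies. The displayed product is $\mathbb E\bar B^N$. ∎

In Example 1, we have $m=16.2$. A decision maker who takes $\mu$ as exact expects two given decisions both to fail with probability $0.024$. The true value is about $0.028$. Corollary 2 guarantees at most $0.032$ for every panel with the same $M$ and $\mu$.

### 5.2 Long Records

The loss of one fifth disappears when $M\mu\bar\mu$ is large. To prove this, we need a tail estimate. For one source it is due to Dümbgen [8], and the identity that starts the proof is classical [5]. Let

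$$K(x)=\mu\log\frac\mu x+\bar\mu\log\frac{\bar\mu}{\bar x}.$$

**Lemma 5.** *Let $P_i\sim B_{M,\hat p_i}$, and let $d$ take values in $[0,1]$ with $\mu=d[\hat{\mathbf p}]\in(0,1)$. Then $\mathbb P(d[\mathbf P]\ge x)\le e^{-MK(x)}$ for $\mu\le x<1$.*

*Proof.* For $P\sim B_{M,p}$ and $a,b>0$, the substitution $y\mapsto ay/(ay+b\bar y)$ in the Beta integral gives

$$\mathbb E(aP+b\bar P)^{-M}=a^{-Mp}b^{-M\bar p}.$$

Let $g$ be a positive function of indicator vectors, with restrictions $g_1,g_0$ as above. Integrating over $P_n$ and applying Hölder's inequality,

$$\mathbb E\,g[\mathbf P]^{-M}\le\big(\mathbb E\,g_1[P_1,\dots,P_{n-1}]^{-M}\big)^{\hat p_n}\big(\mathbb E\,g_0[P_1,\dots,P_{n-1}]^{-M}\big)^{1-\hat p_n}.$$

By induction, $\mathbb E\,g[\mathbf P]^{-M}\le\exp(-M(\log g)[\hat{\mathbf p}])$. Take $g=1-td$ with $t=(x-\mu)/(x\bar\mu)\in[0,1)$. By concavity, $\log g\ge d\log(1-t)$. Markov's inequality now bounds the probability by $(1-tx)^M(1-t)^{-M\mu}=e^{-MK(x)}$. ∎

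**Theorem 2.** *For every $\varepsilon\in(0,1/2]$ there is a constant $C(\varepsilon)$, independent of $n$ and of the trust values, with the following property. If every $P_i$ has evidence $M$ and $M\mu\bar\mu\ge C(\varepsilon)$, then the actual accuracy of WMV has evidence $(1-\varepsilon)M$.*

*Proof.* For convex $\phi$, the function $\phi(d[\mathbf p])$ is convex in each coordinate. So we may assume $P_i\sim B_{M,\hat p_i}$. Put $v=\mu\bar\mu$, $\sigma=\sqrt{v/M}$, $m=(1-\varepsilon)M$ and $B=B_{m,\mu}$. Below, $o(1)$ refers to $Mv\to\infty$ with $\varepsilon$ fixed, uniformly in everything else. We prove that

$$\mathbb E(Z-s)_+\le\mathbb E(B-s)_+\qquad\text{for }s\ge\mu. \tag{7}$$

The same argument applied to $1-Z$ and $1-B$ handles $s\le\mu$, since the means agree.

*Far from the mean.* The density of $B$ is $ce^{-mK(x)}/(x\bar x)$, where $c=(1+o(1))\sqrt{mv/(2\pi)}$ by Stirling's formula. We may thus assume $c\ge\frac14\sqrt{Mv}$ and $Mv\ge1$. For $x=\mu+\sigma z<1$ with $z\ge0$,

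$$MK(x)=M\int_\mu^x\frac{y-\mu}{y\bar y}\,dy\ge\frac{M(x-\mu)^2}{2(v+x-\mu)}\ge\frac{z^2}{2(1+z)}.$$

Choose $z_0=z_0(\varepsilon)$ such that $z\exp(-\varepsilon z^2/(2+2z))\le1/4$ for all $z\ge z_0$. For such $z$,

$$-\frac{d}{dx}e^{-MK(x)}=\frac{z\sqrt{Mv}}{x\bar x}\,e^{-MK(x)}\le\frac{c\,e^{-mK(x)}}{x\bar x}.$$

Integrating from $x$ to $1$ and using Lemma 5 gives $\mathbb P(Z\ge x)\le\mathbb P(B\ge x)$ for all $x\ge\mu+\sigma z_0$. A second integration proves (7) for $s\ge\mu+\sigma z_0$.

*Near the mean.* Since $\mu\ge\hat p_i\ge1/2$, both Beta parameters of each $P_i$ are at least $Mv$. A standardized Beta variable converges in law to a standard normal $G$ when both parameters tend to infinity. The second moments agree, so it also converges in quadratic Wasserstein distance.

Hence the standardized variables $\zeta_i$ of the $P_i$ can be coupled, independently across $i$, with standard normals $G_i$ so that $\max_i\mathbb E(\zeta_i-G_i)^2=o(1)$. By (1),

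$$\frac{Z-\mu}{\sigma}=\sum_i\lambda_i\zeta_i+R,\qquad\sum_i\lambda_i^2\le1,\qquad\mathbb ER^2\le\frac1M.$$

The differences $\zeta_i-G_i$ are independent and centered. So $(Z-\mu)/\sigma$ is within $o(1)$, in $L^2$, of a centered normal variable of variance at most $1$. Likewise, $(B-\mu)/\sigma$ is within $o(1)$ of $G/\sqrt{1-\varepsilon}$. For $s=\mu+\sigma z$, it follows that

$$\frac{\mathbb E(B-s)_+-\mathbb E(Z-s)_+}{\sigma}\ge\mathbb E\Big(\frac{G}{\sqrt{1-\varepsilon}}-z\Big)_+-\mathbb E(G-z)_+-o(1).$$

The difference of the two normal expectations is positive and continuous on $[0,z_0]$. Thus (7) holds on this range too, once $Mv$ is large enough. ∎

### 5.3 The Number of Sources

One might hope that the estimation errors of many sources cancel, so that only panels with a dominant source are risky. At a fixed believed accuracy, this does not happen. The proof adapts an argument of Gotsman and Linial [9].

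**Theorem 3.** *For WMV with at least one nonzero weight,*

$$\tfrac12\,\bar\mu^2\min_i\rho_i\ \le\ \operatorname{Var}Z\ \le\ \mu\bar\mu\max_i\rho_i .$$

*Proof.* The upper bound follows from (1). For the lower bound, draw the indicator vector $\Upsilon$ according to $\hat{\mathbf p}$, and let $L=\sum_iw_i\Upsilon_i$. Since $\mu\ge1/2$,

$$\operatorname{Cov}(d(\Upsilon),L)=\bar\mu\,\mathbb EL_++\mu\,\mathbb E(-L)_+\ge\bar\mu\,\mathbb E|L|.$$

The probability of a pair $\{\upsilon,-\upsilon\}$ is proportional to $\cosh(L/2)$, which increases with $|L|$. So $\mathbb E|L|$ is at least its value under uniform signs. By Szarek's inequality [18], that value is at least $\|\mathbf w\|_2/\sqrt2$.

The variable $L$ is linear in the indicators, and $\operatorname{Var}L\le\|\mathbf w\|_2^2$. The Cauchy–Schwarz inequality therefore gives

$$\sum_ic_{\{i\}}^2\ge\frac{\operatorname{Cov}(d(\Upsilon),L)^2}{\operatorname{Var}L}\ge\frac{\bar\mu^2}{2}.$$

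Keeping only the singletons in (1) completes the proof. ∎

For Beta sources with parameter sum $M$, we have $\rho_i=1/(M+1)$. The largest evidence $m^*$ of the vote therefore satisfies

$$\tfrac45M\ \le\ m^*\ \le\ \frac{2\mu}{1-\mu}(M+1)-1 .$$

At a fixed believed accuracy and $M\ge1$, the evidence of the vote is of order $M$ for every such panel, however large.

## 6 Conclusion and Future Work

Stability of Correctness identifies the trust that a vote deserves. Stability of Evidence bounds the uncertainty of that trust. A decision maker may assess any convex risk conservatively by replacing the panel with one Beta source that has the believed accuracy and four fifths of the smallest evidence. For long records, almost no discount is needed.

It remains open whether the discount can always be dropped. We conjecture that it can. This holds for $M\le1$ by Theorem 1, asymptotically by Theorem 2, and for the variance by Theorem 3. It would also be useful to replace the smallest evidence by a quantity that gives less importance to sources that rarely affect the decision.
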